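\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{parskip}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx}
\usepackage[round]{natbib}
\usepackage{booktabs}
\usepackage[labelfont=bf,labelsep=period,justification=raggedright]{caption}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\begin{flushleft}
{\LARGE \bf
{Deriving the Null Distribution of the Functional Chi-Square}

{without Covariance Matrices}
}

\bigskip

Claude. Autonomous unpublished manuscript
\end{flushleft}

\section*{Abstract}

The \textsc{FunChisq} test of Zhang and Song rests on a limit theorem: when the response is uniform in every row of an $r\times s$ contingency table, the functional chi-square statistic converges to a chi-square distribution with $(r-1)(s-1)$ degrees of freedom. Here we give a short proof. The statistic is the squared length of a vector in a space of exactly that dimension, and the characteristic function of this vector is an explicit product. One Taylor expansion gives the limit. No covariance matrix, projection, or theorem on normal quadratic forms is needed. The row sums may be fixed or random and may grow at unrelated rates.

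\section{Introduction}

\citet{Zhang2013} proposed the functional chi-square to measure the evidence that one discrete variable is a function of another, and used it to orient interactions in biological networks. Their main theorem (Theorem~5 there) gives its asymptotic null distribution, and hence the $p$-values of the test.

The statistic is a difference of dependent goodness-of-fit statistics, so it is not evident that its limit is chi-squared. The original proof splits each of them into components along the eigenvectors of a multinomial covariance matrix. It then regroups the components into quadratic forms in a second, idempotent matrix, and appeals to the distribution theory of such forms. This algebra is needed because the normal approximation is made in more dimensions than the statistic depends on, and the surplus has to be removed afterwards.

We work from the start in the space of contrasts, which has the right dimension. With a suitable inner product, the squared length of a contrast is the null variance of its sum over the sample, and the statistic is the squared length of one observed contrast. The limit is then a standard normal vector, with nothing left to diagonalize. Beyond elementary facts about convergence in distribution, the only result we quote is L\'evy's continuity theorem. The ingredients are classical and are credited in Section~\ref{sec:related}; our contribution is the shorter route through them.

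\section{Methods}

\subsection{The functional chi-square as a sum of squares}

A sample $(X_1,Y_1),\ldots,(X_n,Y_n)$ with values in $\{1,\ldots,r\}\times\{1,\ldots,s\}$ gives a table of counts $[n_{ij}]$. Write $n_{i\cdot}$ and $n_{\cdot j}$ for the row and column sums, and $q_j=n_{\cdot j}/n$. The functional chi-square is
\begin{equation}
T=\chi^2(f:X\to Y)=\sum_{i,j}\frac{(n_{ij}-n_{i\cdot}/s)^2}{n_{i\cdot}/s}-\sum_{j}\frac{(n_{\cdot j}-n/s)^2}{n/s},
\label{eq:def}
\end{equation}
where empty rows are omitted from all sums. In column $j$, the proportions $n_{ij}/n_{i\cdot}$ have mean $q_j$ when weighted by $n_{i\cdot}$, so
\[
\sum_i n_{i\cdot}\Big(\frac{n_{ij}}{n_{i\cdot}}-\frac1s\Big)^2-n\Big(q_j-\frac1s\Big)^2=\sum_i n_{i\cdot}\Big(\frac{n_{ij}}{n_{i\cdot}}-q_j\Big)^2 .
\]
Multiplying by $s$ and summing over $j$ gives
\begin{equation}
T=s\sum_{i,j} n_{i\cdot}\Big(\frac{n_{ij}}{n_{i\cdot}}-q_j\Big)^2 .
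\label{eq:ss}
\end{equation}

The \emph{null hypothesis} is that, given $X_1,\ldots,X_n$, the responses $Y_1,\ldots,Y_n$ are independent and uniform on $\{1,\ldots,s\}$.

\subsection{Properties}

Equation~(\ref{eq:ss}) leads to each of the properties of $T$ proved by \citet{Zhang2013}.
\begin{description}
\item[Non-negativity and zeros:] $T\ge0$, with equality exactly for empirically independent tables. See Proposition~\ref{prop:zeros} in Appendix~\ref{AppZeros}.

\item[Asymptotics:] Under the null hypothesis, $T$ converges in distribution to $\chi^2_{(r-1)(s-1)}$ when all row sums grow. This is the main theorem, proved as Theorem~\ref{thm:null} in Appendix~\ref{AppNull}. That proof does not use the other appendices.

\item[Optimality:] $T\le ns(1-\sum_j q_j^2)$, with equality exactly when $Y$ is a function of $X$ in the sample. See Theorem~\ref{thm:opt} in Appendix~\ref{AppOpt}.
\end{description}

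\subsection{An example}

The proof of the main theorem centers on the array $z_{ij}=s(n_{ij}/n_{i\cdot}-q_j)$. For the table in Fig.~1a of \citet{Zhang2013},
\[
[n_{ij}]=\begin{bmatrix}5&1&1\\1&5&0\\5&1&1\end{bmatrix},
\qquad
z=\frac1{140}\begin{bmatrix}69&-87&18\\-161&203&-42\\69&-87&18\end{bmatrix}.
\]
Each row of $z$ sums to zero. So does each column, when weighted by the row sums $7,6,7$. Four entries therefore determine $z$, and these are the four degrees of freedom. The weighted squared length $\frac13\sum_{i,j}n_{i\cdot}z_{ij}^2=1406/140\approx10.04$ is the value of the statistic reported there.

\section{Results}

\subsection{Scope of the theorem}

The original statement leaves the asymptotic regime implicit. Theorem~\ref{thm:null} assumes only that the smallest row sum tends to infinity in probability. This includes designed experiments, even if the proportions $n_{i\cdot}/n$ oscillate or tend to zero. By the law of large numbers, it also includes independent sampling of $(X,Y)$ when each level of $X$ has positive probability.

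\subsection{Comparison with the projection proof}

The simplest alternative known to us is the textbook projection argument, whose one-sample versions are collected by \citet{Benhamou2018}. Applied to $T$, it is a condensed form of the original proof. One standardizes the $rs$ counts and computes the covariance matrix $I-\mathbf{11}^{\top}/s$ of each row. One then writes $T$ as a quadratic form using $I-uu^{\top}$, where $u_i=\sqrt{n_{i\cdot}/n}$, and checks that the Kronecker product of these matrices is a projection of rank $(r-1)(s-1)$. The multivariate central limit theorem and the theorem of \citet{Cochran1934} finish the proof if $u$ converges. Otherwise a further step, such as passing to subsequences, is required.

Table~\ref{tab:compare} shows what becomes of these steps. The matrix steps disappear, and the normal approximation, which the other proofs quote, is short enough to carry out in full.

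\begin{table}[htbp]
\centering
\caption{Steps in three proofs of the null distribution.}
\label{tab:compare}
\small
\begin{tabular}{llll}
\toprule
Step & Original proof & Projection proof & Appendix~\ref{AppNull}\\
\midrule
Multinomial covariance matrix & factorized & shown idempotent & not used\\
Idempotent matrix across rows & used & used & not used\\
Theorem on normal quadratic forms & quoted & quoted & not used\\
Normal approximation & quoted & quoted & proved directly\\
Degrees of freedom & two ranks & two ranks & count of free entries\\
Non-convergent row proportions & not discussed & extra step & no extra step\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

\subsection{Related work on chi-square limits}
\label{sec:related}

Counting the free entries of a table to find its degrees of freedom goes back to \citet{Fisher1922}. \citet{Lancaster1949} and \citet{Irwin1949} partitioned Pearson's statistic into single degrees of freedom, the latter by multiplying the standardized table on both sides by Helmert matrices. These partitions are the closest antecedents of the coordinates in our proof. Related components appear in \citet{Rayner2000} and in \citet{Boero2004}, on whom the original proof relies. We need neither an explicit basis nor separate bases for rows and columns. Our Taylor expansion is the one in the usual characteristic-function proof of the central limit theorem \citep[Section~27]{Billingsley1995}.

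The sum in Eq.~(\ref{eq:ss}) is older than \textsc{FunChisq}. The quantity $T/(2s)$ is the between-group sum of squares in the categorical analysis of variance of \citet{Light1971}, who gave a chi-square approximation for a normalized version of it. The ratio of $T$ to its upper bound is the coefficient $\tau$ of \citet{Goodman1954}, so the optimality theorem expresses the familiar condition for $\tau=1$.

Equation~(\ref{eq:ss}) also shows that $T$ is Pearson's two-way statistic with column $j$ weighted by $sq_j$. Under the null hypothesis these weights tend to one in probability, so the main theorem is equivalent to the uniform case of the limit theorem for Pearson's two-way statistic. Quoting that theorem would leave all the work to its proof, and we do not use it.

\subsection{Extension to non-uniform responses}

\citet{Zhang2013} also define a statistic in which positive null probabilities $p_j$ replace $1/s$ in Eq.~(\ref{eq:def}). The calculation that gave Eq.~(\ref{eq:ss}) shows that it equals $\sum_{i,j}n_{i\cdot}p_jz_{ij}^2$, where now $z_{ij}=(n_{ij}/n_{i\cdot}-q_j)/p_j$. Use this $z$ in Appendix~\ref{AppNull}, and replace each average $\frac1s\sum_j$ by $\sum_jp_j$. The bound on $\delta$ becomes $\delta^2\le|t|^2/\min_{i,j}n_{i\cdot}p_j$, and nothing else changes. Thus the limit is again $\chi^2_{(r-1)(s-1)}$ when the responses follow $p$ in every row.

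\subsection{Implications for experimental design}

The limit does not require a balanced design, but a large total sample is not enough. For $r=s=2$, Eq.~(\ref{eq:ss}) reads
\[
T=\frac{4n_{1\cdot}n_{2\cdot}}{n}\Big(\frac{n_{11}}{n_{1\cdot}}-\frac{n_{21}}{n_{2\cdot}}\Big)^2 .
\]
If $n_{1\cdot}=1$ and $n_{2\cdot}\to\infty$, then $T\to1$ in probability under the null hypothesis. Hence the condition on the smallest row sum cannot be dropped.

\subsection{Future work}

We have not bounded the error of the $p$-value in finite samples. \citet{Gaunt2015} obtain explicit approximation bounds for Pearson's goodness-of-fit statistic by Stein's method. Equation~(\ref{eq:score}) writes each coordinate of $z$ as a sum of independent terms, which may be a useful starting point for similar bounds on $T$.

\appendix

\section{Sign and zeros of the statistic}
\label{AppZeros}

\begin{proposition}
\label{prop:zeros}
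Every table has $T\ge0$, with equality if and only if $n_{ij}=n_{i\cdot}n_{\cdot j}/n$ for all $i,j$.
\end{proposition}

\begin{proof}
Each term of Eq.~(\ref{eq:ss}) is non-negative and vanishes exactly when $n_{ij}=n_{i\cdot}q_j$. Empty rows satisfy this equality trivially.
\end{proof}

\section{The null distribution of the statistic}
\label{AppNull}

Let $\iota=\sqrt{-1}$. We use L\'evy's continuity theorem in the following form \citep[Section~29]{Billingsley1995}: if random vectors $Z_n\in\mathbb{R}^d$ satisfy $\mathrm{E}\,e^{\iota\, t\cdot Z_n}\to e^{-|t|^2/2}$ for every $t\in\mathbb{R}^d$, then $Z_n$ converges in distribution to a vector of $d$ independent standard normal variables.

\begin{theorem}
\label{thm:null}
Fix $r,s\ge2$ and let $d=(r-1)(s-1)$. If the null hypothesis holds and $\min_i n_{i\cdot}\to\infty$ in probability, then $T$ converges in distribution to $\chi^2_d$.
\end{theorem}

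\begin{proof}
Suppose first that the $X_k$ are not random. Let $H$ be the space of \emph{contrasts}, the real $r\times s$ arrays $h$ with
\[
\frac1s\sum_j h_{ij}=0\ \text{ for all } i,\qquad \sum_i n_{i\cdot}h_{ij}=0\ \text{ for all } j,
\]
and give it the inner product $\langle g,h\rangle=\sum_i n_{i\cdot}\,\frac1s\sum_j g_{ij}h_{ij}$. Then $\dim H=d$. Indeed, the first $r-1$ rows are arbitrary rows of mean zero, and the column conditions make the last row a fixed linear combination of them, which again has mean zero.

The array $z_{ij}=s(n_{ij}/n_{i\cdot}-q_j)$ lies in $H$, and Eq.~(\ref{eq:ss}) says that $T=\|z\|^2$. For every $h\in H$, the column conditions give
\begin{equation}
\langle z,h\rangle=\sum_{i,j}(n_{ij}-n_{i\cdot}q_j)h_{ij}=\sum_{i,j}n_{ij}h_{ij}=\sum_{k=1}^n h_{X_kY_k}.
\label{eq:score}
\end{equation}

For each $n$, choose a non-random orthonormal basis of $H$, and let $Z\in\mathbb{R}^d$ be the coordinate vector of $z$. Fix $t\in\mathbb{R}^d$ and let $h\in H$ have coordinate vector $t$, so that $t\cdot Z=\langle z,h\rangle$. Put $v_i=\frac1s\sum_jh_{ij}^2$ and $\delta=\max_{i,j}|h_{ij}|$. Then
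\[
\sum_i n_{i\cdot}v_i=\|h\|^2=|t|^2,\qquad\text{and hence}\qquad v_i\le\delta^2\le\frac{s|t|^2}{\min_l n_{l\cdot}}\to0 .
\]
Since each row of $h$ has mean zero, Taylor expansion gives, for small $\delta$ and with absolute constants,
\[
\frac1s\sum_j e^{\iota h_{ij}}=1-\frac{v_i}{2}+O(\delta v_i)=\exp\Big(-\frac{v_i}{2}+O(\delta v_i)\Big).
\]
The $Y_k$ are independent and uniform, so Eq.~(\ref{eq:score}) yields
\[
\mathrm{E}\,e^{\iota\, t\cdot Z}=\prod_i\Big(\frac1s\sum_j e^{\iota h_{ij}}\Big)^{n_{i\cdot}}
=\exp\Big(-\frac{|t|^2}{2}+O(\delta|t|^2)\Big)\longrightarrow e^{-|t|^2/2}.
\]
Thus $Z$ converges in distribution to a standard normal vector in $\mathbb{R}^d$. By continuity of the norm, $T=|Z|^2$ converges in distribution to $\chi^2_d$.

If the $X_k$ are random, then $P(T\le x\mid X_1,\ldots,X_n)$ is a bounded function of the row sums. We have just shown that this function tends to $P(\chi^2_d\le x)$ as the smallest row sum tends to infinity. It therefore converges to that value in probability, and taking expectations completes the proof.
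\end{proof}

\section{Optimality of functional tables}
\label{AppOpt}

Call a table \emph{functional} if each row has at most one non-zero entry, that is, if $Y$ is a function of $X$ in the sample.

\begin{theorem}
\label{thm:opt}
Every table satisfies $T\le ns(1-\sum_jq_j^2)$, with equality if and only if it is functional. Hence, if a family of tables with common column sums contains a functional table, its functional tables are exactly its maximizers of $T$.
\end{theorem}

\begin{proof}
Expanding Eq.~(\ref{eq:ss}) gives $T=s\sum_{i,j}n_{ij}^2/n_{i\cdot}-ns\sum_jq_j^2$. Therefore
\[
ns\Big(1-\sum_jq_j^2\Big)-T=s\sum_{i,j}n_{ij}\Big(1-\frac{n_{ij}}{n_{i\cdot}}\Big).
\]
Each term on the right is non-negative, and all vanish exactly when every $n_{ij}$ is $0$ or $n_{i\cdot}$.
\end{proof}

\end{document}
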